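# The Limits of Truthful Resource Pooling with Excludable Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how $n$ agents with quasi-linear utilities and individual budgets can jointly fund projects when their valuations are private and access to projects can be restricted. Without budgets, deterministic truthful cost sharing is known to lose only a logarithmic factor in project costs. We show that budgets raise this factor to exactly $n$ in the worst case, even when they are equal and public. Every deterministic truthful mechanism that covers its costs and satisfies weak participation funds nothing on some instance in which all agents would give their whole budgets for a bundle costing barely more than one budget. These instances have polynomially many projects and general monotone valuations. With doubly exponentially many projects, the same failure occurs with probability arbitrarily close to one for additive valuations and mechanisms that are truthful in expectation.

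The logarithmic factor can be recovered if guarantees are required only in expectation. For arbitrary monotone valuations, and private budgets that cannot be overstated, we give a truthful-in-expectation mechanism that always respects budgets and covers costs. It satisfies participation in expectation. For fixed $\epsilon$, no coalition that pays $O(\log n)$ times the true costs can improve the expected utilities of all its members by more than a factor $1/(1-\epsilon)$. The logarithm is optimal. The mechanism is not claimed to run in polynomial time.

## 1 Introduction

In *participatory budgeting* (PB), a community decides which projects to fund. Aziz, Gujar, Padala, Suzuki and Vollen [1] proposed *PB with Resource Pooling* for communities that have no central fund. Each agent brings a budget and values the money she keeps. Their main axiom, *weak participation*, says that nobody pays more than the funded projects are worth to her. They study the complexity of finding good outcomes when valuations are given.

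A community using this framework must first learn the valuations from the people who will pay. If everybody can use every project, free riding is a well-known obstacle [15]. The classical remedy is to restrict access, as one can with a pool or a concert hall. Without budgets, this remedy works for all monotone valuations. The mechanism of Dobzinski and Ovadia [9] is deterministic and truthful, covers its costs, and satisfies weak participation. It funds something whenever some bundle is worth more than $H_n=1+\frac12+\dots+\frac1n$ times its cost.

Individual budgets are the feature that Aziz et al. identify as separating their model from this literature. We ask whether truthful cost sharing survives their introduction.

We measure a mechanism by an approximate core. A utility vector is in the $(\alpha,\gamma)$-core if no coalition, paying $\alpha$ times the true costs from its own budgets, can make all of its members more than $1/\gamma$ times better off. We call $\alpha$ the *overhead*. Overhead $n$ requires no pooling, since it is achieved by letting every agent shop alone.

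**Contributions.** We determine the optimal overhead for two notions of truthfulness, both for realized and for expected utilities. Table 1 summarizes the results.

In Section 4.1 we show that, for realized utilities, no deterministic or universally truthful mechanism has smaller overhead than shopping alone. For expected utilities, such mechanisms can gain at most a constant factor. The proof uses equal public budgets, general monotone valuations and polynomially many projects. It assumes neither anonymity nor non-bossiness.

In Section 4.2 we extend the bound for realized utilities to all mechanisms that are truthful in expectation. Additive valuations and identical costs suffice, but the number of projects is doubly exponential.

In Section 5 we give a truthful-in-expectation mechanism with overhead $O(\log n)$ for expected utilities, independent of the number of projects. Agents deposit their budgets, feasibility holds in every realization, and participation holds in expectation. A matching lower bound holds already for one project.

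**Table 1.** Optimal overhead of feasible mechanisms for fixed $\gamma\in(0,1)$, in the worst case over project sets and monotone valuations.

| | Realized utilities | Expected utilities |
|---|---|---|
| Universally truthful | exactly $n$ (Theorem 1) | $\Theta(n)$ (Theorem 1) |
| Truthful in expectation | exactly $n$ (Theorem 2) | $\Theta(\log n)$ (Theorems 3 and 4) |

## 2 Related Work

**Cost Sharing.** For one excludable project, the Shapley mechanism [16] approximates social cost within $H_n$ [19], and a logarithmic loss is necessary [8]. The closest work to ours is that of Dobzinski and Ovadia [9], who handle many projects by running VCG against a potential function in place of the cost. Birmpas et al. [4] study further classes of costs and valuations. These papers have no budgets. Our mechanism borrows the idea of an inflated cost function from [9].

**Mechanism Design with Budgets.** Private budgets rule out deterministic truthful Pareto optimal multi-unit auctions [7]. Randomization can deter agents from overstating a budget [3], and *liquid welfare*, which caps values at budgets, is the usual benchmark [10]. Our impossibility results hold with public budgets and concern whether anything is funded at all. Our mechanism adapts the Partial Allocation mechanism of Cole, Gkatzelis and Goel [6], which applies VCG to logarithms of utilities and collects the charge by withholding part of the allocation.

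**The Core in Participatory Budgeting.** Fain et al. [11] study the core for divisible projects and give an asymptotically truthful mechanism for linear utilities. For indivisible projects, constant approximations exist under monotone preferences [13, 21]. The core is nonempty in approval committee elections [2], and it can be attained up to one project for additive utilities [20]. In these models the budget is given and leftover money has no value. Peters [18] shows that proportionality conflicts with strategyproofness in committee elections, where neither payments nor exclusion are available.

## 3 Preliminaries

### 3.1 Model

There are agents $N=[n]$, with $n\ge2$, and projects $M=[m]$ with public positive costs. We write $C(T)$ for the total cost of a bundle $T\subseteq M$. Agent $i$ has a budget $b_i\ge0$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$.

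An *outcome* consists of a funded set $W$, access sets $S_i\subseteq W$, and real payments $x_i$. The utility of agent $i$ is $v_i(S_i)-x_i$. The outcomes of [1] are those with $S_i=W$ for all $i$, so our impossibility results also hold without exclusion.

**Example 1.** Two towns have budget 1 each. A hall and a pool cost 2 each. Town A values them at 20 and 10, and Town B at 10 and 20. Consider a deterministic mechanism that covers costs, satisfies weak participation, and funds something whenever a project is worth at least 10 to both towns. Say it funds the hall. Town B can then report value 0 for the hall, which forces the pool to be funded and raises B's utility from 9 to 19. Money cannot settle the disagreement, because both budgets are exhausted.

With many agents and ample funds, one might hope to avoid this problem by excluding the few agents who can influence the decision. Section 4 shows that this fails.

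### 3.2 Desirable Axioms

**Feasibility and Participation.** An outcome is *feasible* if $x_i\le b_i$ for all $i$ and $\sum_i x_i\ge C(W)$. It satisfies *weak participation* (WP) if all utilities are nonnegative. A mechanism has one of these properties if every outcome it can return does. It satisfies *WP in expectation* if all expected utilities are nonnegative.

**Truthfulness.** A mechanism is *truthful in expectation* if honest reporting maximizes each agent's expected utility, whatever the others report. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms. In our lower bounds, budgets are public. In our mechanism, an agent reports her budget by depositing it, so she can understate it but cannot overstate it.

**Stability and Efficiency.**

**Definition 1 (Approximate Core).** Let $\alpha>0$ and $\gamma\in(0,1]$. A nonempty coalition $G$ *blocks* a utility vector $u$ if there are a bundle $T$ and contributions $y_i\in[0,b_i]$ such that
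$$\sum_{i\in G}y_i\ge\alpha C(T)\qquad\text{and}\qquad \gamma\,(v_i(T)-y_i)>u_i\quad\text{for all }i\in G.$$
The $(\alpha,\gamma)$-*core* consists of the vectors that no coalition blocks.

The core implies participation. It also bounds welfare from below by the excess payment objective of [1], evaluated at inflated costs.

**Lemma 1.** *If $u$ is in the $(\alpha,\gamma)$-core, then $u\ge0$, and for every bundle $T$,*
$$\sum_i u_i\ \ge\ \gamma\Big(\sum_i\min(b_i,v_i(T))-\alpha C(T)\Big).$$

*Proof.* An agent with $u_i<0$ blocks with the empty bundle. If the inequality fails, the positive numbers among $\min(b_i,v_i(T))-u_i/\gamma$ sum to more than $\alpha C(T)$. The corresponding agents block by contributing slightly less than these numbers. ∎

**Remark 1.** Let each agent buy a utility-maximizing affordable bundle at full cost, and give her access to that bundle only. This mechanism is deterministic, truthful, feasible and WP. Its utilities are in the $(n,1)$-core, because any coalition contributing $nC(T)$ has a member who contributes at least $C(T)$ and could have bought $T$ herself.

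## 4 Impossibility of Truthful Pooling

Both proofs in this section produce instances on which agents almost never benefit from the same purchase. The next lemma records the consequence.

**Lemma 2.** *Suppose all budgets are 1, and some bundle of cost $n/\alpha$ is worth at least 2 to every agent. Consider a feasible outcome in which either $W=\emptyset$, or $C(W)$ exceeds the number of agents who receive positive value. Its utility vector is not in the $(\alpha,\gamma)$-core for any $\gamma$. If the outcome is WP, then $W=\emptyset$.*

*Proof.* An outcome that violates WP is outside the core by Lemma 1. Under WP, agents with zero value pay at most 0 and the others pay at most 1, so feasibility forces $W=\emptyset$. All payments and utilities are then zero, and $N$ blocks with $y_i=1$. ∎

Both constructions hide a scale drawn from the law $\mathrm{Geo}(\delta,K)$ on $\{0,\dots,K\}$, defined by $\Pr[k\ge l]=(1-\delta)^l$ for $0\le l\le K$. It satisfies
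$$\Pr[k=l]=\delta\Pr[k\ge l]\qquad\text{for }l<K.\tag{1}$$
Other notation introduced in a proof is local to that proof.

### 4.1 Universally Truthful Mechanisms

**Theorem 1.** *Fix $n\ge2$ and a feasible, universally truthful mechanism for monotone valuations and public unit budgets.*

*(a) Let $0<\alpha<n$ and $\epsilon\in(0,1)$. There is an instance, with $m$ polynomial in $n$, $1/\epsilon$ and $1/(n-\alpha)$, in which a bundle of cost $n/\alpha$ is worth at least 2 to every agent and the following holds with probability at least $1-\epsilon$. The realized utilities are outside the $(\alpha,\gamma)$-core for every $\gamma$, and, if the mechanism is WP, nothing is funded.*

*(b) Let $\gamma\in(0,1]$. There is an instance, with $m$ polynomial in $n$ and $1/\gamma$, on which the expected utilities are outside the $(\gamma n/64,\gamma)$-core.*

When differences in value are much larger than budgets, a deterministic truthful mechanism must give each agent her favourite option from a menu determined by the others. We first study such menus abstractly.

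There are $R$ *alternatives*. A *list* for agent $i$ gives each alternative $t$ a score $s_i(t)\in[0,1]\cup\{\infty\}$. She *accepts* $t$ if its score is finite. A *menu function* $D_i$ measurably maps the other agents' lists $s_{-i}$ to a subset of $[R]$. The agent's *choice* is the accepted alternative of least score in her menu, if there is one.

**Lemma 3.** *For $n\ge2$ and $\epsilon\in(0,1)$, there are $R$, with $\log R$ polynomial in $n$ and $1/\epsilon$, and a distribution over profiles of lists such that, for all menu functions,*
$$\Pr[\text{no alternative is accepted by all}]+\Pr[\text{two agents choose the same alternative}]\le\epsilon.$$

The idea is to hide from each pair of agents how much their lists overlap. Agent $j$'s score for her own choice shrinks as the overlap grows. Her score for agent $i$'s choice is essentially set by $i$'s menu, which cannot depend on the overlap. The two scores therefore rarely have the same order of magnitude.

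We use one external result. The *maximal correlation* of $(X,Y)$ is the supremum of the correlation between $f(X)$ and $g(Y)$. Its square equals $\sup_g \operatorname{Var}(\mathbb E[g(Y)\mid X])/\operatorname{Var}(g(Y))$. Witsenhausen [22] proved that, for finitely many independent pairs $(X_t,Y_t)$, the maximal correlation of the vectors $(X_t)_t$ and $(Y_t)_t$ is the largest maximal correlation of a single pair.

*Proof of Lemma 3.* Let $Q=2^L$ be the least power of two that is at least $192n^2/\epsilon$, and put
$$\delta=Q^{-2},\qquad K=L+\big\lceil\delta^{-1}\ln(2^{n+2}/\epsilon)\big\rceil,\qquad \rho=2^{-K},\qquad R=\lceil 2^{2Kn+2}/\epsilon\rceil.$$

**The distribution.** For each nonempty $G\subseteq N$, independently draw $k_G\sim\mathrm{Geo}(\delta,K)$ and set $\mu_G=2^{k_G-2K|G|}$. Set $\mu_\emptyset=1$. For $i\in G$, let $\theta_{iG}=\mu_G/\mu_{G-i}$, so that $\theta_{iG}\le\rho\le1/(8n)$. Define
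$$\lambda_G=\sum_{G'\supseteq G}(-1)^{|G'\setminus G|}\mu_{G'}.$$
Then $|\lambda_G-\mu_G|\le((1+\rho)^n-1)\mu_G\le\mu_G/4$. Möbius inversion gives $\sum_{G'\supseteq G}\lambda_{G'}=\mu_G$, so $\lambda$ is a probability distribution.

Given $\mu$, each alternative independently draws its set of acceptors from $\lambda$. All finite scores are independent and uniform on $[0,1]$. Two properties follow.

- **(P1)** The law of $s_{-i}$ given $\mu$ depends only on the numbers $\mu_G$ with $i\notin G$. This is because $\mu_G$ is the probability that all of $G$ accept a given alternative.
- **(P2)** Given $\mu$ and $s_{-i}$, agent $i$ accepts alternatives independently. She accepts one whose other acceptors are exactly $G-i$ with probability $\lambda_G/(\lambda_G+\lambda_{G-i})\in[\theta_{iG}/2,\,2\theta_{iG}]$.

Since $\mu_N\ge2^{-2Kn}$, the probability that no alternative is accepted by all is at most $e^{-4/\epsilon}\le\epsilon/4$. Let $\mathcal E$ be the event that $k_G<K-L$ for all $G$. It fails with probability at most $2^n(1-\delta)^{K-L}\le\epsilon/4$.

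Fix two agents $i$ and $j$. Delete from $D_i$ the alternatives that $j$ rejects, and from $D_j$ those that $i$ rejects. The results are still menu functions, and a common choice remains a common choice.

From now on, $G$ ranges over supersets of $\{i,j\}$. For $h\in\{i,j\}$, let $D_{hG}$ consist of the alternatives in $D_h$ whose acceptors other than $h$ are exactly $G-h$. Put
$$z_{hG}=\theta_{hG}|D_{hG}|,\qquad Z_h=\sum_G z_{hG}.$$
For fixed $s_{-h}$, the parameter $k_G$ enters $Z_h$ only through $z_{hG}$, which is proportional to $2^{k_G}$.

Condition on $\mu$ and $s_{-h}$, and let $p_t$ be the probability that $h$ accepts $t$. By (P2), the density of the event that $h$ chooses a given $t\in D_{hG}$ with score $s$ is
$$p_t\prod_{t'\in D_h-t}(1-p_{t'}s)\ \le\ 2\theta_{hG}\,e^{2\rho}e^{-Z_hs/2}\ \le\ 3\theta_{hG}\,e^{-Z_hs/2}.\tag{2}$$
The right side, summed over $t\in D_h$ and integrated over $s\in[0,1]$, is at most 6.

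**Step 1: the score of $j$'s choice.** Call a choice $t\in D_{jG}$ of agent $j$ *typical* if
$$1/Q\le z_{jG}\,s_j(t)\le Q.$$
A violation of the upper bound implies $Z_js_j(t)>Q$. By (2), this has probability at most $6e^{-Q/2}\le6/Q$.

For the lower bound, fix $G$, a score $s$, the lists $s_{-j}$, and all parameters except $k_G$. By (P1), $k_G$ still has law $\mathrm{Geo}(\delta,K)$. Let $g(k)$ be the value of $3z_{jG}e^{-Z_js/2}$ when $k_G=k$.

Suppose $k<K-L$ and $z_{jG}s<1/Q$ at $k$. Raising $k$ by $L$ multiplies $z_{jG}$ by $Q$ and adds less than 1 to $Z_js$. Since $(1-\delta)^L\ge3/4$, we get
$$\Pr[k_G=k]\,g(k)\le\frac3Q\Pr[k_G=k+L]\,g(k+L).$$
Sum over these $k$ and over $G$, integrate over $s$, and average over the conditioning. This bounds the probability that $\mathcal E$ holds and the lower bound fails by $18/Q$. In total, an atypical choice occurs together with $\mathcal E$ with probability at most $24/Q$.

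**Step 2: the size of $j$'s menu is almost independent of $i$'s choice.** For integers $0\le r\le\log_2R$, define two events:

- $A_{Gr}$: $2^r\le|D_{jG}|<2^{r+1}$.
- $B_{Gr}$: agent $i$ chooses some $t\in D_{iG}$ with $1/(2Q)\le\theta_{jG}2^rs_j(t)\le Q$.

A typical common choice implies $A_{Gr}\cap B_{Gr}$ for some $G$ and $r$.

Condition on $\mathcal F=(\mu,s_{-\{i,j\}})$. Let $X_t=s_i(t)$. Let $Y_t=(s_i(t),s_j(t))$ if $j$ accepts $t$, and $Y_t=\bot$ otherwise. The pairs $(X_t,Y_t)$ are independent across $t$. The event $A_{Gr}$ is determined by $X$. The event $B_{Gr}$ is determined by $Y$, because $j$ accepts everything in $D_i$.

By (P2), $\Pr[Y_t\ne\bot\mid X_t]\le2\rho$. Take any square-integrable function $g$ of $Y_t$, shifted so that $g(\bot)=0$. Cauchy–Schwarz gives
$$\mathbb E[g\mid X_t]^2\le2\rho\,\mathbb E[g^2\mid X_t]\qquad\text{and}\qquad\operatorname{Var}(g)\ge(1-2\rho)\,\mathbb E[g^2].$$
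Each pair therefore has maximal correlation at most $2\sqrt\rho$. By Witsenhausen's theorem,
$$\Pr[A_{Gr}\cap B_{Gr}\mid\mathcal F]\le\Pr[A_{Gr}\mid\mathcal F]\Pr[B_{Gr}\mid\mathcal F]+\sqrt\rho.\tag{3}$$

**Step 3: the scales rarely match.** Write $a_{Gr}=\Pr[A_{Gr}\mid\mathcal F]$. We have $\sum_ra_{Gr}\le1$, and by (P1), $a_{Gr}$ does not depend on $k_G$.

Integrating (2), the probability given $\mu$ and $s_{-i}$ that $i$ chooses a particular $t\in D_{iG}$ is at most
$$w_G=\frac{12\,\theta_{iG}}{2+Z_i}.$$
This is nondecreasing in $k_G$, and $\sum_G|D_{iG}|w_G\le12$.

Fix $s_{-i}$ and all parameters except $k_G$, which again has law $\mathrm{Geo}(\delta,K)$. For each $t$ and $r$, the inequalities defining $B_{Gr}$ hold for at most $2L+2$ values of $k_G$. For each such value $k<K$, monotonicity and (1) give
$$\Pr[k_G=k]\,w_G(k)=\delta\Pr[k_G\ge k]\,w_G(k)\le\delta\,\mathbb E_{k_G}[w_G].$$
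Consequently,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{G,r}a_{Gr}\Pr[B_{Gr}\mid\mathcal F]\Big]\le12(2L+2)\delta\le24/Q.$$

There are fewer than $n^2$ pairs of agents, so Steps 1 and 3 contribute at most $48n^2/Q\le\epsilon/4$. The error terms in (3) contribute at most $n^2\cdot2^n\cdot3Kn\cdot2^{-K/2}$, which is at most $\epsilon/4$ because $K\ge(192n^2/\epsilon)^2$. Adding the two initial failure probabilities completes the proof. ∎

*Proof of Theorem 1.* We encode the alternatives of Lemma 3 as nearly disjoint bundles, using the polynomial designs of [17]. Fix $c>0$ and $\zeta\in(0,1)$, to be chosen below. Let $d=\lceil\log_2R\rceil$, and let $q$ be the least prime that is at least $nd/\zeta$.

The projects are the $q^2$ points of $\mathbb F_q^2$, each of cost $c/q$. Assign to each alternative $t$ the graph $T_t$ of a distinct polynomial of degree at most $d$. Each $T_t$ costs $c$, and two of them share at most $d$ projects. Hence
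$$\text{the union of any }r\le n\text{ of these bundles costs at least }(1-\zeta)cr.\tag{4}$$

Fix $H\ge(n+1)R$. Given a list, an agent values an accepted alternative at $H+(n+1)l$, where $l$ is the number of accepted alternatives with a greater score. Her value for a set $S$ is the largest value of an accepted $t$ with $T_t\subseteq S$, or zero if there is none. Positive values lie in $[H,2H]$, and distinct values differ by more than $n$.

Consider a deterministic truthful feasible mechanism. Let $D_i$ contain $t$ if, given the others' reports, some report of $i$ gives her access to all of $T_t$. Feasibility places every payment in $[-(n-1),1]$, so a change in payment cannot compensate for a loss in value. By truthfulness, an agent who receives positive value has access to $T_t$, where $t$ is her choice from $D_i$.

Apply Lemma 3 and average over the coins of the universally truthful mechanism. We obtain a profile with an alternative accepted by all, on which the agents' choices are distinct with probability at least $1-\epsilon$. On that event, if $r$ agents receive positive value, then $C(W)\ge(1-\zeta)cr$ by (4).

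For (a), take $c=n/\alpha$ and $\zeta=(1-\alpha/n)/2$. Then $(1-\zeta)c=(c+1)/2>1$, and Lemma 2 applies.

For (b), take $c=32/\gamma$, $\zeta=1/2$, $\epsilon=\gamma/16$, and also $H\ge6/\gamma$. Since $C(W)\le n$, distinct choices imply $r\le\gamma n/16$. The expected utilities therefore sum to at most
$$2H(\gamma n/16+\epsilon n)=\gamma Hn/4.$$
Each is at least $-1$, so at least $n/2$ agents have expected utility below $\gamma(H-1)$. By contributing 1 each, they raise at least $n/2=(\gamma n/64)c$. They block with the bundle of the commonly accepted alternative. ∎

### 4.2 Truthfulness in Expectation with Additive Valuations

A mechanism that is truthful in expectation can trade probabilities of different projects against each other, so the menu argument no longer applies. A different construction shows that realized outcomes are no better.

**Theorem 2.** *Let $n\ge2$, $0<\alpha<n$ and $\epsilon\in(0,1)$. There is $m$, with $\log\log m=O(n^2\log(n/\epsilon))$, for which the following holds. Take any feasible mechanism that is truthful in expectation for additive valuations, public unit budgets and $m$ projects of cost $n/\alpha$ each. On some instance, one project is worth at least 2 to every agent, yet with probability at least $1-\epsilon$ no project gives positive value to two agents.*

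*On that event, the realized utilities are outside the $(\alpha,\gamma)$-core for every $\gamma$, and, if the mechanism is WP, nothing is funded.*

We first make values so widely spread that the mechanism must decide on each project almost without regard to the projects the agent ranks below it.

Fix a strict ranking of $M$ for each agent, with position $\mathrm{pos}_i(t)\in[m]$ increasing in preference, and fix an integer $J\ge1$. Given *accepted sets* $A_i\subseteq M$, define additive valuations by
$$v_i(t)=\xi_{it}\,(2J)^{\mathrm{pos}_i(t)}\ \text{ for }t\in A_i,\qquad v_i(t)=0\ \text{ otherwise}.$$
The multipliers $\xi_{it}$ are independent and uniform on $[J]$. Let $q_i(t)$ be the probability that $t\in S_i$, over the multipliers and the mechanism's coins. It is a function of $(A_1,\dots,A_n)$.

**Lemma 4.** *There are numbers $\hat q_i(t)\in[0,1]$, depending only on $A_{-i}$ and on the part of $A_i$ ranked above $t$, such that $|q_i(t)-\hat q_i(t)|\le2/J$ whenever $t\in A_i$.*

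*Proof.* Fix the other reports. Let $U(v)$ be the truthful expected utility of additive type $v$, and let $P(v)\in[0,1]^M$ be its vector of access probabilities. Truthfulness gives
$$U(v')\ge U(v)+P(v)\cdot(v'-v).$$
In particular, raising values by a total of $\Delta$ raises $U$ by an amount in $[0,\Delta]$.

Let $w=(2J)^{\mathrm{pos}_i(t)}$ and fix all values except that of $t$. When $t$ has value $\xi w$, write $U_\xi$ for the utility and $P_\xi$ for the probability of access to $t$. Then $wP_{\xi-1}\le U_\xi-U_{\xi-1}\le wP_\xi$, and summing gives
$$\Big|\frac1J\sum_{\xi=1}^JP_\xi-\frac{U_J-U_0}{Jw}\Big|\le\frac1J.$$

The values of projects ranked below $t$ total at most $w$. Setting them to zero lowers each of $U_J$ and $U_0$ by an amount in $[0,w]$, so it changes the second fraction by at most $1/J$. The resulting fraction lies in $[0,1]$ and depends only on the other reports and on the values above $t$. Let $\hat q_i(t)$ be its average over the remaining multipliers. ∎

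For each pair of agents, we now arrange that they rank their common interests in opposite directions along an interval of unknown length. To share a project, one of them must take it from her second half of the interval. By Lemma 4, her allocation can hardly depend on whether she has reached that half.

*Proof of Theorem 2.* **The projects.** Put $\delta=\epsilon/(3n^3)$. List the pairs of agents as $(i_h,j_h)$ for $h=1,\dots,\binom n2$. Starting from $m_0=1$, let $K_h$ be the least positive integer with
$$6(1-\delta)^{K_h}m_{h-1}\le\epsilon/(3n^2),$$
and set $R_h=9^{K_h}$ and $m_h=m_{h-1}R_h$. The project set is $M=\prod_h[R_h]$. The recursion gives the stated bound on $m$. Set $J=\lceil12n^2m/\epsilon\rceil$.

All agents rank projects lexicographically, starting from the first coordinate. In coordinate $h$, agent $i_h$ prefers larger entries and all other agents prefer smaller entries.

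**The accepted sets.** A *node* of level $h$ is a prefix $u=(t_1,\dots,t_{h-1})$. At each such node, independently draw a pair $\ell_u<r_u$ in $[R_h]$. Only pairs with $r_u-\ell_u=3^k$ for some $0\le k\le K_h$ are allowed. Each has probability proportional to the mass of $k$ under $\mathrm{Geo}(\delta,K_h)$.

For a project $t$ with prefix $u$, agent $i_h$ rejects $t$ if $t_h<\ell_u$, and agent $j_h$ rejects $t$ if $t_h>r_u$. Let $A_i$ be the set of projects that $i$ rejects at no level. Choosing $t_h=\ell_u$ at each successive node gives a project that all agents accept, and hence value at least 2.

Call a node *good* if $k<K_h$, $r_u>3^{K_h}$ and $\ell_u\le R_h-3^{K_h}$. Before normalization, all pairs together have mass at least $R_h/2$. The three ways of failing have masses at most $R_h(1-\delta)^{K_h}$, $3^{K_h}$ and $3^{K_h}$. A node is thus bad with probability at most $6(1-\delta)^{K_h}$, and all nodes are good with probability at least $1-\epsilon/3$.

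Conditional on any value $r_u>3^{K_h}$, the exponent $k$ has exactly the law $\mathrm{Geo}(\delta,K_h)$. The same holds conditional on any value $\ell_u\le R_h-3^{K_h}$.

**Late projects are rarely received.** Suppose the level-$h$ node $u$ of $t$ is good. At level $h$, call $t$

- *late for $i_h$* if $\ell_u\le t_h\le(\ell_u+r_u)/2$, and
- *late for $j_h$* if $(\ell_u+r_u)/2\le t_h\le r_u$.

For $i\in\{i_h,j_h\}$, put $Y=\hat q_i(t)\mathbf 1[t\in A_i]$. We claim that
$$\mathbb E\big[Y\cdot\mathbf 1[t\text{ is late for }i\text{ at level }h]\big]\le\delta\,\mathbb E[Y].\tag{5}$$

Take $i=i_h$; the other case is symmetric. Condition on $r_u$ and on the intervals at all other nodes. This fixes $A_{-i}$.

Every project with prefix $u$ that $i$ ranks at or above $t$ has $h$-th coordinate at least $t_h$. As long as $\ell_u\le t_h$, the value of $\ell_u$ therefore has no effect on the part of $A_i$ at or above $t$. If $\ell_u>t_h$, then $t\notin A_i$. So $Y$ is a nonnegative constant times $\mathbf 1[\ell_u\le t_h]$.

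Let $d=r_u-t_h$. The event $\ell_u\le t_h$ says that $3^k\ge d$. Lateness requires $r_u>3^{K_h}$, $k<K_h$ and $d\le3^k\le2d$. At most one value of $k$ satisfies these conditions. By (1), its conditional probability is at most $\delta\Pr[3^k\ge d]$. This proves (5).

**Conclusion.** Feasibility gives $|W|\le n$, so $\sum_tq_i(t)\le n$. By (5) and two applications of Lemma 4, the expected number of projects in $S_i\cap A_i$ that are late for $i$ at level $h$ is at most $\delta n+4m/J$.

If all nodes are good, a project accepted by both $i_h$ and $j_h$ is late for one of them at level $h$. The probability that some project gives positive value to two agents is therefore at most
$$\epsilon/3+n^2(\delta n+4m/J)\le\epsilon.$$
Some fixed choice of intervals and multipliers meets this bound. When no project gives positive value to two agents, at most $|W|$ agents receive positive value. Each project costs more than 1, so Lemma 2 applies. ∎

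## 5 A Mechanism with Logarithmic Overhead

In the instances of Theorem 2, a small chance of a favourite project can be worth more than a common project received with certainty. The theorem therefore leaves room for guarantees on expected utilities. By Theorem 1(b), a sublinear guarantee of this kind requires giving up universal truthfulness.

**Theorem 3.** *Let $\epsilon\in(0,1/2]$. For arbitrary monotone valuations and private budgets reported by deposit, there is a feasible mechanism that is truthful in expectation and WP in expectation. Its expected utilities are in the $(\alpha,1-\epsilon)$-core, where*
$$\alpha=O\big(\epsilon^{-1}\log(1/\epsilon)\,(\log n+\epsilon^{-1})\big).$$

Set
$$\delta=\epsilon/4,\qquad\theta=1-2\delta,\qquad\lambda=\ln(1/\delta),\qquad p=\log_2n,\qquad\kappa=2\lambda(p+1/\delta).$$
An agent who deposits nothing receives nothing and pays nothing, and we omit such agents below. If nobody deposits, nothing is funded.

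A *lottery* for agent $i$ is a vector $a_i=(a_{iT})_T\ge0$, indexed by nonempty bundles, with $\sum_Ta_{iT}\le1$. We write $v_i\cdot a_i=\sum_Tv_i(T)a_{iT}$.

**Algorithm 1 (Pooling by Lottery).**

1. Assign each agent to one of two groups by an independent fair coin. Let $L_i$ be half the sum of $b_i$ and all deposits in the other group. Let $P_i$ be the set of lotteries supported on bundles of cost at most $L_i$.

2. In each group $G$, choose $a\in\prod_{i\in G}P_i$ maximizing $\sum_{i\in G}\phi_i(a_i)-\Gamma(a)$, where
$$\phi_i(a_i)=b_i\ln\Big(1+\frac{\theta\,v_i\cdot a_i}{b_i}\Big),\qquad\Gamma(a)=\kappa\sum_TC(T)\,\big\|(a_{iT})_{i\in G}\big\|_p.$$

3. For $i\in G$ and any lottery $y$, let $V_i(y)$ be the maximum of $\sum_{j\in G-i}\phi_j(a'_j)-\Gamma(y,a'_{-i})$ over $a'_j\in P_j$. Let $e_i(y)=V_i(0)-V_i(y)$, and set
$$f_i=\exp(-e_i(a_i)/b_i),\qquad F_i=b_i(1-f_i).$$

4. Draw a feasible outcome in which agent $i$ receives $T$ with probability exactly $f_i\theta a_{iT}$, receives nothing otherwise, and pays $F_i$ in expectation.

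The function $e_i$ is the VCG externality, and it is nonnegative because $\Gamma$ is monotone on nonnegative vectors. Step 3 is the transformation of [6], with utility measured from the outcome in which the agent loses her whole deposit. The random split, a device from sampling auctions [12], prevents an agent from changing the options of the others in her group.

We state three lemmas before proving the theorem. The first shows that the $\ell_p$ norm makes the externalities large enough to pay for the projects, while keeping the total price of each bundle small.

**Lemma 5.** *In each group $G$, writing $e_i=e_i(a_i)$:*

*(a) $e_i\le b_i$ for all $i\in G$, and $\Gamma(a)\le\sum_{i\in G}b_i$.*

*(b) $\sum_{i\in G}e_i\ge\Gamma(a)/p$.*

*(c) There are prices $\pi_{iT}\ge0$ with $\sum_{i\in G}\pi_{iT}\le2\kappa C(T)$ for every $T$, such that whenever $C(T)\le L_i$,*
$$\phi_i(a_i)-e_i\ \ge\ b_i\ln(1+\theta v_i(T)/b_i)-\pi_{iT}.$$

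*Proof.* By the optimality condition for convex programs, $\Gamma$ has a subgradient $g$ at $a$ such that each $a_i$ maximizes $\phi_i(y)-g_i\cdot y$ over $P_i$. Call this maximum $\sigma_i$. Since $\Gamma$ is a norm, $g\cdot a'\le\Gamma(a')$ for all $a'$, with equality at $a$.

It follows that $\phi_i(a_i)+V_i(a_i)=\sum_j\sigma_j$ and $V_i(0)\le\sum_{j\ne i}\sigma_j$. Subtracting,
$$\phi_i(a_i)-e_i\ge\sigma_i,\tag{6}$$
or equivalently $e_i\le g_i\cdot a_i$.

The function $s\mapsto\phi_i(sa_i)-s\,g_i\cdot a_i$ is maximized on $[0,1]$ at $s=1$. Its derivative there is nonnegative, so
$$g_i\cdot a_i\le b_i\,\frac{\theta v_i\cdot a_i}{b_i+\theta v_i\cdot a_i}\le b_i.$$
Together with $\Gamma(a)=\sum_ig_i\cdot a_i$, this proves (a).

For (b), keeping the other lotteries fixed gives $e_i\ge\Gamma(a)-\Gamma(0,a_{-i})$. For a nonzero vector $z\ge0$, put $s_i=z_i^p/\|z\|_p^p$. Then
$$\|z\|_p-\|z_{-i}\|_p=\|z\|_p\big(1-(1-s_i)^{1/p}\big)\ge\|z\|_p\,s_i/p.$$
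Sum over agents and bundles, using $\sum_is_i=1$.

For (c), take $\pi_{iT}=\max(g_{iT},0)$. The displayed inequality follows from (6), using the lottery that gives $T$ with certainty. Finally, apply $g\cdot a'\le\Gamma(a')$ to the vector that gives $T$ to exactly the agents with $g_{iT}>0$. This yields $\sum_i\pi_{iT}\le\kappa C(T)n^{1/p}=2\kappa C(T)$. ∎

**Lemma 6.** *Step 4 can be carried out for all reports.*

*Proof.* Let $B$ be the total deposit. Put $z_T=\max_ia_{iT}$, with the maximum over both groups, and $Z=\sum_TC(T)z_T$. The two values of $\Gamma$ sum to at least $\kappa Z$. Also, $F_i\ge e_i/2$ because $0\le e_i\le b_i$. Lemma 5 therefore gives
$$\lambda Z\le\frac{\lambda B}{\kappa}\le\frac{\delta B}2,\qquad\sum_iF_i\ge\frac{\kappa Z}{2p}\ge\lambda Z.\tag{7}$$

We use correlated sampling in the style of [14]. During the time interval $[0,\lambda]$, copies of each bundle $T$ arrive as an independent Poisson process of rate $z_T$. Each copy is marked for agent $i$ independently with probability $a_{iT}/z_T$.

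If all copies together cost more than $B$, fund nothing. Otherwise fund their union, and tentatively give each agent the first copy marked for her, if there is one.

The density of the event that $i$'s first marked copy is of $T$ and arrives at time $s$ is at least $a_{iT}e^{-s}$. Conditional on this event, the other copies form a Poisson process of no greater intensity than the original, so their expected cost is at most $\lambda Z$. Since $C(T)\le L_i\le B/2$, Markov's inequality and (7) show that funding is cancelled with conditional probability at most $\delta$.

Thus $i$ tentatively receives $T$ with probability at least
$$(1-e^{-\lambda})(1-\delta)a_{iT}\ge\theta a_{iT}.$$
Withdraw access with the probability needed to make this exactly $f_i\theta a_{iT}$.

We have $C(W)\le B$ always. By (7), $\bar C=\mathbb E[C(W)]$ satisfies $\bar C\le\sum_iF_i$ and $\bar C<B$. As in the usual passage from expected to realized budget balance [5], the agents share the fluctuation in cost:
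$$x_i=b_i-(b_i-F_i)\,\frac{B-C(W)}{B-\bar C}.$$
Then $x_i\le b_i$ and $\mathbb E[x_i]=F_i$. Moreover,
$$\sum_ix_i=B-(B-C(W))\,\frac{B-\sum_iF_i}{B-\bar C}\ge C(W).\qquad∎$$

**Lemma 7.** *Algorithm 1 is truthful in expectation and WP in expectation, even conditional on the split.*

*Proof.* Fix the split and the other reports. The sets $P_j$ of the other agents in $i$'s group do not depend on her report, so neither does the function $e_i(\cdot)$.

Suppose she deposits $d\in(0,b_i]$ and reports any valuation. Her assigned lottery $y$ lies in the set $P_i$ that her full deposit would give. Her true expected utility is
$$u(d,y)=\exp(-e_i(y)/d)\,(d+\theta v_i\cdot y)-d.$$

For $d=b_i$, this equals $b_i\exp\big((\phi_i(y)-e_i(y))/b_i\big)-b_i$, where $\phi_i$ uses her true type. Honest reporting maximizes $\phi_i(y)-e_i(y)$ over $P_i$, and hence maximizes $u(b_i,y)$. The maximum is nonnegative because $u(b_i,0)=0$. In particular, depositing nothing is no better.

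It remains to consider $0<d<b_i$ with $u=u(d,y)\ge0$. Put $V=\theta v_i\cdot y$, so that $V\ge u$. Then
$$e_i(y)=d\ln\frac{d+V}{d+u}=\int_u^V\frac{d}{d+s}\,\mathrm ds\ \le\ \int_u^V\frac{b_i}{b_i+s}\,\mathrm ds=b_i\ln\frac{b_i+V}{b_i+u}.$$
Rearranging gives $u(b_i,y)\ge u$, so the deviation is no better than honesty. ∎

*Proof of Theorem 3.* Only the core guarantee remains. Let $U_i\ge0$ be the expected utilities. The empty bundle cannot be used to block, so fix $T\ne\emptyset$. We construct prices $\pi_i\ge0$ with
$$\sum_i\pi_i\le(4\kappa+10/\delta)\,C(T),\qquad U_i\ge(1-3\delta)v_i(T)-\pi_i\Big(1+\frac{v_i(T)}{b_i}\Big).\tag{8}$$

For a split with $L_i\ge C(T)$, Lemma 5(c) bounds agent $i$'s conditional expected utility from below by
$$\exp(-\pi_{iT}/b_i)\,(b_i+\theta v_i(T))-b_i\ \ge\ \theta v_i(T)-\pi_{iT}\Big(1+\frac{v_i(T)}{b_i}\Big).$$
For any other split, it is nonnegative. Start with $\pi_i=\mathbb E[\pi_{iT}]$, averaging over the split. These prices sum to at most $4\kappa C(T)$. They satisfy the utility bound in (8) for every agent with $\Pr[L_i\ge C(T)]\ge1-\delta$.

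This covers all agents with $b_i\ge2C(T)$. Call the others *small*. There are two cases.

- The small agents deposit at most $10C(T)/\delta$ in total. Add $b_i$ to the price of each small agent. Her bound in (8) then follows from $U_i\ge0$.

- They deposit more. Fix a small agent $i$, and let $Y$ be the total deposit of small agents in the opposite group. Its mean $\nu$ is at least $4C(T)/\delta$, and its variance is at most $C(T)\nu$. By Chebyshev's inequality, $Y\ge\nu/2\ge2C(T)$ with probability at least $1-\delta$. On that event $L_i\ge C(T)$.

This proves (8). Set $\alpha=(4\kappa+10/\delta)/\delta$. If a coalition contributes at least $\alpha C(T)$, some member has $y_i>0$ and $\pi_i\le\delta y_i$. Since $y_i\le b_i$ and $\delta\le1/8$,
$$U_i\ge(1-4\delta)v_i(T)-\delta y_i\ge(1-\epsilon)(v_i(T)-y_i).$$
The coalition therefore does not block. ∎

**Remark 2.** Algorithm 1 does not satisfy WP in every realization. An agent may pay and receive nothing, and a payment may be negative, though never below $-\delta b_i$. If costs need only be covered in expectation, one can instead charge the nonnegative fees $F_i$ directly.

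The dependence on $n$ in Theorem 3 is optimal. The proof, given in Appendix A, adapts the equal-revenue argument of [8].

**Theorem 4.** *Suppose a feasible, truthful-in-expectation mechanism has expected utilities in the $(\alpha,\gamma)$-core on every instance with one project and public unit budgets. Then $\alpha\ge\gamma^2H_n/24$.*

## 6 Conclusion

Individual budgets change what truthful cost sharing can achieve. Judged by realized outcomes, no feasible truthful mechanism has smaller worst-case overhead than letting agents shop alone. Judged by expected utilities, logarithmic overhead is achievable and optimal, and no universally truthful mechanism achieves it.

Three questions remain open. Can Theorem 2 be proved with fewer projects? Can the guarantee of Theorem 3 be combined with WP in every realization? Finally, Algorithm 1 optimizes over all bundles. For which classes of valuations does it have an exactly truthful polynomial-time counterpart?

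## A Proof of Theorem 4

Let the project cost 1 and put $a=\gamma^2/12$. Draw independent integers $\xi_i\in[n]$ with $\Pr[\xi_i\ge k]=1/k$, and let $v_i=a\xi_i/n\le1$.

Fix the other values. Let $q_k$ and $U_k$ be agent $i$'s access probability and expected utility when $\xi_i=k$. Lemma 1 gives $U_1\ge0$, and truthfulness gives $U_{k+1}\ge U_k+(a/n)q_k$. Her average utility is therefore at least
$$\frac an\sum_{k<n}\frac{q_k}{k+1}.$$
The average value she receives is exactly this quantity plus $(a/n)q_n$. So her average payment is at most $a/n$. By feasibility, the project is funded with probability at most $a$.

Let $V=\sum_iv_i$. We have $\mathbb E[V]=aH_n$ and $\mathbb E[\xi_i^2]\le2n$, so $\mathbb E[V^2]\le3a^2H_n^2$. By Cauchy–Schwarz, the average total utility is at most
$$\mathbb E\big[V\cdot\mathbf 1[\text{the project is funded}]\big]\le\sqrt{3a}\cdot aH_n=\gamma aH_n/2.$$
By Lemma 1, it is at least $\gamma(aH_n-\alpha)$. Hence $\alpha\ge aH_n/2=\gamma^2H_n/24$. ∎
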